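# Online Markov Decision Processes with a Strategic Adversary of Unknown Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online Markov decision processes (OMDPs) whose losses are chosen by a non-oblivious adversary with $L$ pure strategies, a private utility function, and external regret at most $R$ over $T$ rounds. In the zero-sum case, policy regret of order $R+\sqrt T$ is known to be achievable. We determine the rate without that assumption. For nondegenerate utilities and every $L\ge3$, the minimax policy regret is
$$T\,(R/T)^{1/(L+2)}$$
up to a factor $(T/R)^{o(1)}$. The upper bound holds in every mixing MDP. The lower bound already holds with one state and three actions. When $R$ is about $\sqrt T$, the rate is $T^{1-1/(2L+4)+o(1)}$, compared with $T^{3/4}$ when the utility is known. Even an adversary with no swap regret can force policy regret of order $T(R/T)^{1/(L+1)}$.

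## 1 Introduction

In an OMDP, an agent controls a Markov decision process whose loss function changes over time (Even-Dar et al. 2009). If the losses react to the agent, the appropriate measure of performance is policy regret. No algorithm makes it sublinear against arbitrary reactions (Arora et al. 2012).

Dinh et al. (2021) identified a natural restriction that removes this obstacle. Their *strategic adversary* may have unbounded memory, but must itself have small external regret. Against it they obtained policy regret of order $\sqrt T$.

Their argument rests on the minimax theorem, so the adversary must gain exactly what the agent loses. Their motivating applications, such as a dominant firm facing its rivals or an authority facing an industry, are rarely of this kind. The other party has its own objective, and the agent does not know it. We ask what the strategic-adversary assumption is worth in that situation.

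The difficulty is that a regret bound is a budget, and the agent's experiments refill it. While the agent tests one part of the game, the adversary earns credit against the strategies that are bad there. It can later spend this credit on misleading answers elsewhere.

We make three contributions.

- We give an algorithm, *MDP-Face Descent*, with policy regret $T(R/T)^{1/(L+2)-o(1)}$ against every strategic adversary with a nondegenerate private utility (Theorem 1). The exponent does not depend on the numbers of states and actions or on the mixing time.
- We prove a matching lower bound for every $L\ge3$, valid for randomized agents (Theorem 2). With $L=3$ and $R\approx\sqrt T$, the minimax rate is already $T^{9/10+o(1)}$.
- We show that almost the same lower bound holds against adversaries with no swap regret (Theorem 3).

## 2 Related Work

**Table 1.** Rates against an adversary with regret at most $R$, for games of fixed size. The middle rows concern regret against the Stackelberg value.

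| Adversary's utility | Rate | Reference |
|---|---|---|
| Zero-sum | $O(R+\sqrt T)$ | Dinh et al. (2021) |
| Known | $\Theta(\sqrt{RT})$ | Lin and Chen (2024) |
| Private, no known bound $R$ | $\Theta(T)$ | Zhang, Ma and Mazumdar (2025) |
| Private, known bound $R$ | $T(R/T)^{1/(L+2)-o(1)}$, tight | This paper |

Positive results on policy regret usually bound the adversary's memory (Arora et al. 2012; Arora 2026). Standard no-regret algorithms do not satisfy such a bound.

Deng et al. (2019) showed that a player who knows the game can secure the Stackelberg value against a no-regret learner. Lin and Chen (2024) identified the rate $\sqrt{RT}$. The value is computed by one linear program per response (Conitzer and Sandholm 2006), and our algorithm uses the same decomposition.

With unknown utilities, Letchford et al. (2009) and Peng et al. (2019) learn a commitment from exact best responses. The closest work to ours is Brown et al. (2023). They simulate best-response queries against any no-regret learner, at a cost exponential in the number of queries. They also show that a cost exponential in the size of the game can be necessary. They do not determine the optimal dependence on the accuracy. We use their simulation idea for an initial phase of constant accuracy.

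Zhang, Ma and Mazumdar (2025) prove impossibility when the learner's regret is only known to be $o(T)$, and give positive results for particular learning rules. Zhang, Lin, Chen and Sandholm (2025) learn the utilities of no-regret players using signals and payments that are adjusted every round. Our agent has neither, but it also adjusts its play every round. The invariant we use resembles that of a constant-product market maker (Angeris and Chitra 2020).

## 3 Problem Formulations & Preliminaries

The MDP has finite state and action sets $S,A$ and a known kernel. Write $P(\pi)$ for the state transition matrix of a policy $\pi$.

**Assumption 1 (Mixing time).** For every policy $\pi$ and all state distributions $d,d'$, we have $\|(d-d')P(\pi)\|_1\le e^{-1/\tau}\|d-d'\|_1$.

The stationary state-action distributions $d_\pi$ form a polytope $X$. The agent *plays* $x\in X$ by using $\pi(a|s)\propto x(s,a)$. If $\pi$ is held fixed from some round on, the $\ell_1$ distances between the actual distributions and $d_\pi$ sum to at most $2(1+\tau)$.

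We call the adversary's $L$ pure strategies *responses*. Response $j$ has a loss vector $l_j$ for the agent and a utility vector $u_j$ for the adversary. Both lie in $[0,1]^{S\times A}$, and we treat them as linear functions. The agent knows $l$ but not $u$. The zero-sum case is $u=l$.

In round $t$ the agent picks $\pi_t$, and we write $x_t=d_{\pi_t}$. Simultaneously, the adversary picks a distribution $y_t$ over responses as a function of $\pi_1,\dots,\pi_{t-1}$. The loss vector is $l_{y_t}=\sum_jy_t(j)l_j$. The agent then observes $y_t$, which is the same as observing $l_{y_t}$ when the $l_j$ are affinely independent. Its policy regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}l_{y_t}(s_t,a_t)-\inf_\pi\mathbb E\sum_{t\le T}l_{y_t^\pi}(s_t^\pi,a_t^\pi),\tag{1}$$
where the superscript refers to the play in which the agent always uses $\pi$.

**Assumption 2 (Strategic adversary).** The agent knows a number $R\in[1,T]$ such that, for every policy sequence, every $t\le T$ and every $j$,
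$$D_j(t):=R+\sum_{s\le t}\big(u_{y_s}(x_s)-u_j(x_s)\big)\ge0.$$

We call $D_j(t)$ the adversary's *credit* against $j$. It is at most $R+t$. As in Dinh et al. (2021), the adversary's regret is measured with stationary distributions. It suffices to assume the inequality at $t=T$: an earlier violation would persist if the agent repeated its average play from then on. Multiplicative weights satisfies the assumption with $R=\sqrt{T\log L/2}$ (Cesa-Bianchi and Lugosi 2006).

If all $u_j$ are equal, Assumption 2 is vacuous and policy regret can be linear. We exclude such coincidences by the usual nondegeneracy condition for two-player games (von Stengel 2002). Let $\mathrm{BR}(x)=\arg\max_ju_j(x)$.

**Definition (Nondegeneracy).** A profile $u$ is *nondegenerate* if, for every face $\Phi$ of $X$, every $x\in\Phi$ and every $j\in\mathrm{BR}(x)$, the functions $u_i-u_j$ with $i\in\mathrm{BR}(x)\setminus\{j\}$ are linearly independent on the vectors parallel to $\Phi$. Let $\mathcal U_\kappa$ be the compact set of profiles at $\ell_\infty$ distance at least $\kappa>0$ from every degenerate profile.

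Degenerate profiles form a closed set contained in a proper algebraic set, so almost every $u$ belongs to some $\mathcal U_\kappa$. From now on $u\in\mathcal U_\kappa$, the agent knows $\kappa$, and *constants* depend only on $(X,L,\kappa)$.

For a face $\Phi$ of $X$ and a nonempty set $J$ of responses, put
$$F(\Phi,J)=\{x\in\Phi:J\subseteq\mathrm{BR}(x)\}.$$
The pair $(\Phi,J)$ is a *type* if this set is nonempty. If the set is a single point, we call that point a *vertex*. The *cell* of $j$ is $K_j=F(X,\{j\})$. Put $V_j=\min_{K_j}l_j$. The Stackelberg value is $V=\min_jV_j$, taken over nonempty cells.

**Lemma 1.**

(a) *If $(\Phi,J)$ is a type, then $F(\Phi,J)$ has dimension $\dim\Phi-|J|+1$. Its relative interior consists of the $x\in\operatorname{relint}\Phi$ with $\mathrm{BR}(x)=J$. Each of its facets is either $F(\Phi,J\cup\{k\})$ for some $k$, or $F(\Phi',J)$ for a facet $\Phi'$ of $\Phi$.*

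(b) *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, within $C_\varepsilon R$ rounds, the agent can list all types and locate every vertex to within $\varepsilon$.*

**Lemma 2.** *For a constant $C$, the infimum in (1) lies between $TV-CR-2(1+\tau)$ and $TV+C\sqrt{RT}+2(1+\tau)$. With a single state, the terms $2(1+\tau)$ can be dropped.*

Both lemmas are proved in Appendix A.

## 4 Soft Bisection against a Strategic Adversary

Suppose the agent wants to find the threshold $\theta$ beyond which the adversary prefers to abandon a target response. Ordinary bisection must hold each query until the adversary's credit is exhausted, and each query can multiply that credit. Algorithm 1 instead moves a little in every round. Its feedback $r_t$ is the weight the adversary puts on the rival response.

> **Algorithm 1: Soft Bisection**
>
> **Input:** $N_0,n_0\ge1$. Set $\mathrm{hi}=1$, $\mathrm{lo}=-1$, $N=N_0$, $n=n_0$.
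>
> For $t=1,2,\dots$:
> 1. Propose $z_t=(\mathrm{hi}+\mathrm{lo})/2$ and receive $r_t\in[0,1]$.
> 2. Set $\mathrm{hi}\leftarrow(N\,\mathrm{hi}+r_tz_t)/(N+r_t)$, then $N\leftarrow N+r_t$.
> 3. Set $\mathrm{lo}\leftarrow(n\,\mathrm{lo}+z_t)/(n+1)$, then $n\leftarrow n+1$.

The two quantities in the next lemma will track the credits against the target and against its rival. Their product essentially never grows.

**Lemma 3.** *All proposals lie in $[-1,1]$. For every $t$ and every $\theta\in\mathbb R$, the quantities*
$$\alpha_t=1-\theta+\frac1{N_0}\sum_{s\le t}r_s(z_s-\theta),\qquad \beta_t=1+\theta+\frac1{n_0}\sum_{s\le t}(\theta-z_s)$$
*satisfy $\alpha_t\beta_t\le\exp(1/N_0+1/n_0)$.*

*Proof.* The intervals $[\mathrm{lo},\mathrm{hi}]$ are nested. We have $\alpha_t=N(\mathrm{hi}-\theta)/N_0$ and $\beta_t=n(\theta-\mathrm{lo})/n_0$. Hence
$$\alpha_t\beta_t\le\Psi:=\frac{Nn(\mathrm{hi}-\mathrm{lo})^2}{4N_0n_0},$$
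and initially $\Psi=1$. Put $p=r_t/(N+r_t)$ and $q=1/(n+1)$, both at most $1/2$. One round multiplies $\Psi$ by
$$\frac{(1-(p+q)/2)^2}{(1-p)(1-q)}=1+\frac{(p-q)^2}{4(1-p)(1-q)}\le e^{p^2+q^2}.$$
The bounds $p^2\le\frac1N-\frac1{N+r_t}$ and $q^2\le\frac1n-\frac1{n+1}$ telescope. ∎

We need to locate several thresholds at once, when the credits against the rivals have very different sizes. Fix a target $j$ and write $g_i=u_i-u_j$. The next lemma improves all precisions by a large factor $M$, while the relevant credits grow by a factor independent of $M$.

**Lemma 4.** *For every $\Lambda\ge1$ there are $W$ and $M_0$, depending only on $\Lambda$ and $L$, with the following property. Suppose the agent knows $M\ge M_0$, $b\ge1$, a set $I$ of responses other than $j$, a point $p$, vectors $v_i$, and numbers $0<\eta\le\omega_i\le1$ for $i\in I$. Suppose that for all $i\in I$ and $k\in I\setminus\{i\}$:*

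- **(H1)** $|g_i(p)|\le\omega_i$;
- **(H2)** $1/\Lambda\le g_i(v_i)\le\Lambda$ *and* $|g_i(v_k)|\,\omega_k\le\Lambda\omega_i/M^2$;
- **(H3)** *the current credits satisfy $D_j\le b$ and $D_i\le b\,\omega_i/\eta$;*
- **(H4)** *the box $\{p+\sum_i\zeta_iv_i:|\zeta_i|\le2W\omega_i\}$ lies in $X$, and on it no response outside $I$ has higher utility than $j$.*

*Then within $W^4Mb/\eta$ rounds the agent finds a point $p'$ of the box with $|g_i(p')|\le\omega_i/M$ for all $i\in I$. Afterwards (H3) holds with $W^4b$ in place of $b$.*

The proof is in Appendix B.1.

## 5 MDP-Face Descent Algorithm

To minimize $l_j$ over $K_j$, the agent cannot afford to locate the facets or vertices one after another. Time spent at one of them raises the credits that matter at the next.

It therefore descends through a chain of faces. It stays in the middle of a face until it can detect the slope of $l_j$ there, and then moves to a facet that contains a minimizer. A rival met late in this descent has a large credit. However, it is met late only when the slope is small, so its threshold is needed only roughly. These two effects cancel.

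**Lemma 5 (Face descent).** *There are constants $\varepsilon,\delta_0,C$ such that the following holds for $\delta\le\delta_0$ and $E=\exp(C\sqrt{\log(1/\delta)})$. Suppose the agent has the output of Lemma 1(b), $K_j\neq\emptyset$, and all credits are at most a known $b_0\ge1$. Then within $Eb_0/\delta$ rounds the agent finds $x^j\in X$ with*
$$l_j(x^j)\le V_j+E\delta,\qquad g_k(x^j)\le-\delta/E\quad\text{for all }k\ne j.$$

The procedure and its analysis are in Appendix B.2.

> **Algorithm 2: MDP-Face Descent**
>
> 1. Set $\delta=(R/T)^{1/(L+2)}$ and run the procedure of Lemma 1(b).
> 2. For each $j$ with $K_j\ne\emptyset$, obtain $x^j$ from Lemma 5, with $b_0$ equal to $R$ plus the number of rounds played so far.
> 3. Choose $j$ minimizing $l_j(x^j)$, and play $x^j$ in all remaining rounds.

**Theorem 1.** *There is a constant $C=C(X,L,\kappa)$ such that, for all losses, all $u\in\mathcal U_\kappa$ and every strategic adversary, Algorithm 2 satisfies*
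$$\mathrm{Reg}_T\le C\,T\Big(\frac RT\Big)^{\frac1{L+2}}e^{C\sqrt{\log(T/R)}}+4(1+\tau).$$

*Proof.* If $\delta>\delta_0$, any play satisfies the bound for large $C$. Otherwise, each use of Lemma 5 multiplies $R+t$ by at most $2E/\delta$. So throughout steps 1 and 2, the elapsed time and all credits are at most
$$B=(1+C_\varepsilon)R\,(2E/\delta)^L.$$
In each round of step 3, $D_j$ falls by at least $(1-y_t(j))\delta/E$. Since $D_j\ge0$, the total weight placed on other responses is at most $BE/\delta$. The agent's expected loss is therefore at most
$$B+T(V+E\delta)+BE/\delta+2(1+\tau).$$
This also holds if the horizon ends before step 3. Subtract the lower bound of Lemma 2 and use $R\le R\delta^{-(L+1)}=\delta T$. ∎

## 6 Lower Bounds on Policy Regret in OMDPs

Algorithm 2 pays one factor $1/\delta$ for each response, and one more to return to the best response after examining the others. All $L+1$ factors are necessary.

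**Theorem 2.** *For every $L\ge3$ there are a single-state MDP with three actions, loss vectors $l_1,\dots,l_L$, and constants $\kappa,c,C>0$ with the following property. Let $C\sqrt{T\log T}\le R\le cT$. For every agent, possibly randomized, there are $u\in\mathcal U_\kappa$ and a strategic adversary such that*
$$\mathrm{Reg}_T\ge c\,T\Big(\frac RT\Big)^{\frac1{L+2}}.$$

The hard utilities are perturbations, of size about $(R/T)^{1/(L+2)}$, of one fixed nondegenerate game. For $L=3$ this is the cyclic game of Shapley (1964). Each of them has an optimal commitment supported on two actions, so small support does not improve the exponent.

The *swap regret* of the adversary is $\sum_i\max_k\sum_ty_t(i)(u_k-u_i)(x_t)$. Bounding it is a stronger requirement than Assumption 2, but it changes little.

**Theorem 3.** *Theorem 2 holds for adversaries whose swap regret never exceeds $R$, with $L-1$ actions in place of three and exponent $1/(L+1)$ in place of $1/(L+2)$.*

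Both theorems are proved in Appendix C.

## 7 Conclusion

A known regret bound on the adversary yields sublinear policy regret well beyond zero-sum games. With a private nondegenerate utility, reaching average policy regret $\epsilon$ takes $R\,\epsilon^{-(L+2)-o(1)}$ rounds in the worst case. Each pure strategy of the adversary costs one more power of $1/\epsilon$.

Our results concern this exponent. The constants may grow very quickly with the size of the game, and we make no claim of computational efficiency. We leave open the subpolynomial factor, the exact exponent under swap regret, and the exponent under conditions weaker than nondegeneracy.

## Appendix A: Preliminaries

### A.1 Proof of Lemma 1

**(a)** Let $x\in F=F(\Phi,J)$. Let $\Phi_x$ be the smallest face of $X$ containing $x$, and let $z\in\operatorname{relint}\Phi$. For small $\lambda>0$ and small $v$ parallel to $\Phi_x$, the point $(1-\lambda)(x+v)+\lambda z$ lies in $\operatorname{relint}\Phi$. By nondegeneracy, $v$ can give the utility differences within $\mathrm{BR}(x)$ any small prescribed values. So $F$ contains a point of $\operatorname{relint}\Phi$ whose best responses are exactly $J$.

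Near any such point, $F$ coincides with an affine space of dimension $\dim\Phi-|J|+1$. Every other point of $F$ lies in a face $F(\Phi',J')$ with $\Phi'\subseteq\Phi$, $J'\supseteq J$ and $(\Phi',J')\ne(\Phi,J)$. The dimension of this face is smaller by $\dim\Phi-\dim\Phi'+|J'\setminus J|$. This proves (a).

**Stability.** Under a small perturbation of $u$, an empty $F(\Phi,J)$ stays empty by compactness. A nonempty one stays nonempty by linear independence at a relative interior point. Each vertex solves a nonsingular linear system. Hence the set of types is locally constant in $u$, and the vertices are continuous in $u$.

**(b)** Take a finite $1/n$-net of $X$. Play each net point $z$ for $\lceil n(R+t)\rceil$ rounds, where $t$ is the time already elapsed. The total time is at most $R$ times a number depending only on $X$ and $n$. Credits are at most $R+t$ before such a block and nonnegative after it. So the average response $\bar y_z$ is a $1/n$-best response to $z$. Output the types and vertices of any $\hat u\in\mathcal U_\kappa$ for which every $\bar y_z$ is a $1/n$-best response.

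Suppose this fails for every $n$, with true profile $u^n$ and chosen profile $\hat u^n$. Pass to limits $u,\hat u\in\mathcal U_\kappa$. They share a best response at every $x\in X$. By (a), each cell is the closure of the set where its response is the unique best one. Therefore $K_j(u)\subseteq K_j(\hat u)$, and the reverse inclusion holds by symmetry. So $u$ and $\hat u$ have the same types and vertices. By stability, this contradicts the failure for large $n$. ∎

### A.2 Anchors and proof of Lemma 2

Let $F=F(\Phi,J)$ have dimension $m$. Fix a maximal chain of faces $F_0\subset\dots\subset F_m=F$ and vertices $w_a\in F_a\setminus F_{a-1}$, using only the list of types. The *anchors* $q_0,\dots,q_m$ of $F$ are the midpoints between the $w_a$ and the mean of all vertices of $F$. They are affinely independent and lie in $\operatorname{relint}F$. Lemma 1(b) locates them to within $\varepsilon$.

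By stability and compactness of $\mathcal U_\kappa$, there is a constant $\gamma\in(0,1]$ such that:

- **(G1)** The matrix with columns $q_a-q_0$, $a\ge1$, has least singular value at least $\gamma$.
- **(G2)** A point of $\operatorname{aff}\Phi$ within $\gamma$ of an anchor lies in $\Phi$. At that point $u_k\le u_j-\gamma$ for $j\in J$, $k\notin J$.
- **(G3)** If a set of vertices of $F$ lies in no facet, its mean is at distance at least $\gamma$ from the relative boundary of $F$.
- **(G4)** A response with an empty cell is everywhere at least $\gamma$ worse than the best response.

To prove Lemma 2, fix $x$ and $j$, and put $\lambda=(\max_ku_k(x)-u_j(x))/\gamma$. We claim $l_j(x)\ge V-\lambda$. This is trivial if $\lambda\ge1$. Otherwise $K_j$ has an anchor $q$ by (G4), and $(1-\lambda)x+\lambda q\in K_j$ by (G2), which gives the claim. Averaging over $y_t$ and using Assumption 2, a fixed $x$ has total stationary loss at least $TV-R/\gamma$.

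Conversely, let $x^*\in K_j$ attain $V$, let $q$ be an anchor of $K_j$, and put $\lambda=\sqrt{R/T}$. At $(1-\lambda)x^*+\lambda q$, response $j$ is best by a margin $\lambda\gamma$. The total stationary loss there is at most $T(V+\lambda)+R/(\lambda\gamma)$. Passing to the actual distributions changes either bound by at most $2(1+\tau)$. ∎

## Appendix B: The Upper Bound

### B.1 Proof of Lemma 4

If $I=\emptyset$, return $p$ without playing. Otherwise replace $b$ by $Wb$, so that $b\ge W$. In this proof $O(\cdot)$ depends only on $\Lambda$ and $L$. We choose $W$ large, and then $M_0$ large.

For each $i\in I$, run Algorithm 1 with $N_0=b/\omega_i$, $n_0=Wb/\eta$ and feedback $y_t(i)$. Denote its proposals by $z_{t,i}$. With $\xi=M^{-3/2}$, play
$$x_t=p+\sum_{i\in I}W\omega_i(z_{t,i}-\xi)v_i$$
for $\lceil W^2Mb/\eta\rceil$ rounds, and return the average $p'$. We count time from the start of this run. For large $M$, we have $2\xi t\le n_0/W$ throughout.

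Put $\sigma_i=W\omega_ig_i(v_i)$ and $\theta_i=-g_i(p)/\sigma_i$, so that $|\theta_i|\le\Lambda/W$. By (H2), the terms $k\ne i$ contribute at most $2L\Lambda^2\sigma_i/M^2\le\xi\sigma_i$ in absolute value to $g_i(x_t)$. Hence
$$\sigma_i(z_{t,i}-\theta_i-2\xi)\le g_i(x_t)\le\sigma_i(z_{t,i}-\theta_i).\tag{2}$$

Let $\alpha_{t,i},\beta_{t,i}$ be the quantities of Lemma 3 at $\theta_i$. Define
$$\Gamma_t=\sum_{s\le t}\sum_{k}y_s(k)g_k(x_s),\qquad A_{t,i}=\sigma_i\sum_{s\le t}y_s(i)(z_{s,i}-\theta_i)=Wb\,g_i(v_i)\,(\alpha_{t,i}-1+\theta_i).$$
During the run, $D_j$ changes by $\Gamma_t$ and $D_i$ changes by $\Gamma_t-\sum_{s\le t}g_i(x_s)$. By $D_j\ge0$, (H3), (H4) and (2),
$$-b\le\Gamma_t\le\sum_{i\in I}A_{t,i}.\tag{3}$$

**The adversary gains little.** We prove by induction that $\Gamma_t\le Wb-1$. If this holds at $t-1$, then $\Gamma_t\le Wb$. Since $D_i\ge0$ and $\omega_i\ge\eta$,
$$\sum_{s\le t}g_i(x_s)\le2Wb\,\omega_i/\eta\le2\Lambda\sigma_in_0/W.$$
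The left side of (2) now gives $\beta_{t,i}\ge1-O(1/W)$. Lemma 3 gives $\alpha_{t,i}\le1+O(1/W)$, so $A_{t,i}\le O(b)$. By (3), $\Gamma_t\le O(b)\le Wb-1$ for large $W$.

**The average is accurate.** Combining (3) with the upper bounds on the other $A_{t,k}$ gives $A_{t,i}\ge-O(b)$. Thus $\alpha_{t,i}\ge1-O(1/W)$, and Lemma 3 gives $\beta_{t,i}\le1+O(1/W)$. The two bounds on $\beta_{t,i}$, together with (2), yield
$$\Big|\sum_{s\le t}g_i(x_s)\Big|=O(\sigma_in_0/W)=O(Wb\,\omega_i/\eta).$$
Therefore $|g_i(p')|=O(\omega_i/(WM))\le\omega_i/M$. At the end, $D_j=O(b)$ and $D_i=O(Wb\,\omega_i/\eta)$. Allowing for the initial replacement of $b$ gives the stated bounds. ∎

### B.2 Proof of Lemma 5

Put $M=\exp\sqrt{\log(1/\delta)}$. The procedure runs in stages. Each stage has:

- a face $F=F(\Phi,I\cup\{j\})$ of $K_j$, with anchors $q_0,\dots,q_m$;
- points $p_0,\dots,p_m\in\Phi$;
- vectors $v_i$ parallel to $\Phi$ and widths $\omega_i\ge\eta$, for $i\in I$.

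It also carries numbers $\eta$ and $b$. Define
$$\mathrm{tilt}=\max_Fl_j-\min_Fl_j,\quad \mathrm{osc}=\max_al_j(p_a)-\min_al_j(p_a),\quad \mathrm{err}=\eta+\sum_{i\in I}|l_j(v_i)|\,\omega_i.$$
The agent can compute the last two. We maintain four invariants.

- **(P1)** $\min_Fl_j=V_j$, and both tilt and err are at most $M^{O(1)}\eta$.
- **(P2)** (H1) holds at every $p_a$. Also (H2) and (H3) hold, and $\|v_i\|\le\Lambda$.
- **(P3)** $b_0$ plus the number of rounds used is at most $b/\eta$. In particular, every credit is at most $b/\eta$.
- **(P4)** At the start of a stage, $\|p_a-q_a\|\le\Lambda\varepsilon$ and $\omega_i\le\Lambda\varepsilon$.

Initially $F=K_j$, $I=\emptyset$, $\eta=1$, $b=b_0$, and the $p_a$ are the estimated anchors.

**Order of constants.** There are at most $\dim X$ changes of stage. Each increases $\Lambda$ and the exponents in (P1) by bounded amounts. Below, $O(\cdot)$ may depend on the current $\Lambda$, but not on $W$ or $\varepsilon$. We can therefore fix the final $\Lambda$ first and take $W$ from Lemma 4. We then choose $\varepsilon$ so that $W\varepsilon$ is small. Finally we choose $\delta_0$ so that $M$ is large, and in particular $M\ge1/\varepsilon$.

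**Steps.** A *step* applies Lemma 4 to $p_0,\dots,p_m$ in turn, each time with the credit bound left by the previous call. It replaces these points by the outputs and divides $\eta$ and all $\omega_i$ by $M$. It sets the new $b$ to $3W^{4(m+1)}$ times the old one. This preserves (P2) and (P3).

Within a stage the widths decrease geometrically. So all boxes stay within $O(W\varepsilon)$ of the anchors, and (G2) gives (H4).

By (H1) and (H2), the system $g_i(p_a+\sum_k\zeta_k\omega_kv_k)=0$, $i\in I$, is diagonally dominant after row $i$ is divided by $\omega_i$. Its solution has $\zeta=O(1)$. This gives points $p_a^*\in F$ with
$$\|p_a^*-p_a\|=O\Big(\sum_i\omega_i\Big),\qquad|l_j(p_a^*)-l_j(p_a)|=O(\mathrm{err}).$$
By (G1), they form a well-conditioned affine basis of $\operatorname{aff}F$. Hence
$$\mathrm{osc}\le\mathrm{tilt}+O(\mathrm{err}),\qquad\mathrm{tilt}=O(\mathrm{osc}+\mathrm{err}).\tag{4}$$

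After each step the agent proceeds as follows.

1. If $\eta\le\delta$, it stops.
2. Otherwise, if the stage has had at least five steps and $\mathrm{osc}\ge M\cdot\mathrm{err}$, it descends to a facet.
3. Otherwise it takes another step.

This preserves (P1). Indeed, $\mathrm{err}/\eta$ is constant within a stage, and the first five steps raise $\mathrm{tilt}/\eta$ by $M^5$. Each later step follows a failed test, after which (4) gives $\mathrm{tilt}=O(M\cdot\mathrm{err})$.

**Choosing the facet.** At a descent, $\eta$ and all $\omega_i$ are at most $M^{-5}$. By (4), $0<\mathrm{osc}\le2\,\mathrm{tilt}$.

Let $\hat z$ be a known point within $\varepsilon$ of some $z\in F$. Let $[\hat z]=\sum_a\lambda_ap_a$ be its orthogonal projection onto the affine hull of the $p_a$. Write $z=\sum_a\lambda_a^*p_a^*$ as an affine combination. Then $\lambda^*=O(1)$, and $\sum_a\lambda_a^*p_a$ is within $2\varepsilon$ of $\hat z$, hence of $[\hat z]$. So $\lambda-\lambda^*=O(\varepsilon)$, and
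$$\|[\hat z]-z\|=O(\varepsilon),\quad|g_i([\hat z])|=O(\omega_i),\quad|l_j([\hat z])-l_j(z)|=O(\varepsilon\,\mathrm{osc}+\mathrm{err})=O(\varepsilon\,\mathrm{osc}).\tag{5}$$

The agent thus knows $l_j$ at each vertex of $F$ up to a known error $\rho=O(\varepsilon\,\mathrm{osc})$. It keeps the vertices whose estimates are within $2\rho$ of the smallest. These include every minimizing vertex, and their mean has loss at most $V_j+4\rho$.

If the kept vertices lay in no facet, (G3) and $\operatorname{diam}X\le2$ would make the loss of their mean at least $V_j+\gamma\,\mathrm{tilt}/2$. This is impossible for small $\varepsilon$. So the agent can choose a facet $F'$ containing all of them.

**Starting the next stage.** Let $q'_a$ be the anchors of $F'$, and let $p'_a$ be the projections of their estimates. Put $w=p'_0-p_0$. This vector is parallel to $\Phi$ and within $O(W\varepsilon)$ of $q'_0-q_0$. It satisfies
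$$|g_i(w)|=O(\omega_i)\ \ (i\in I),\qquad|l_j(w)|=O(\mathrm{osc})\le M^{O(1)}\eta.$$
By Lemma 1(a) there are two cases.

*Case 1: $F'$ adds a response $k$.* Here $g_k(q_0')=0$ and $g_k(q_0)\le-\gamma$, so $g_k(w)\ge\gamma/2$. Add $k$ to $I$ with $v_k=w$. Take $\omega_k\geq\varepsilon$ to be a constant multiple of $\varepsilon$ that bounds all $|g_k(p'_a)|$, which is possible by (5).

*Case 2: $F'$ replaces $\Phi$ by a facet $\Phi'$.* By (G2), moving by $w$ changes the signed distance to $\operatorname{aff}\Phi'$ by at least $\gamma/2$. Add $O(\varepsilon)$ times $w$ to each $p_a'$ to put it in $\operatorname{aff}\Phi'$. Add $O(1)$ times $w$ to each $v_k$ to make it parallel to $\Phi'$. This changes $g_i(p_a')$ and $g_i(v_k)$ by $O(\omega_i)$, and $l_j(v_k)$ by at most $M^{O(1)}\eta$.

In both cases, multiply the old widths by $M^2$, multiply $b$ by $M$, and adopt the points $p'_a$. Then (H1), (P1), (P3) and (P4) follow from the bounds above.

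It remains to check (H2) and (H3). Write $\omega_i$ for the old widths and $\omega_i'=M^2\omega_i$ for the new ones. In Case 1,
$$|g_i(v_k)|\,\omega_k=O(\omega_i)=O(\omega'_i/M^2),\qquad|g_k(v_i)|\,\omega_i'=O(M^{-3})=O(\omega_k/M^2).$$
Also $D_k\le b/\eta\le Mb\,\omega_k/\eta$, with the old $b$. In Case 2, the diagonal terms change by $O(M^{-5})$, and each $|g_i(v_k)|\omega_k'$ grows by $O(\omega_iM^{-3})$. So all invariants hold with a larger $\Lambda$.

**Output.** On stopping, $\delta/M<\eta\le\delta$. Return $x^j=p_0-4\Lambda\sum_{i\in I}\omega_iv_i$. By (H1) and (H2), $g_i(x^j)\le-\omega_i\le-\eta$ for $i\in I$. By (G2), $x^j\in X$ and $g_k(x^j)\le-\gamma$ for all other $k\ne j$. Moreover,
$$l_j(x^j)\le l_j(p_0^*)+O(\mathrm{err})\le V_j+M^{O(1)}\delta.$$

There are $\lceil\log M\rceil$ steps, each multiplying $b$ by a constant. There are at most $\dim X$ descents, each multiplying it by $M$. So the final $b$ is at most $M^{C'}b_0$ for a constant $C'$. By (P3), the number of rounds is at most $M^{C'+1}b_0/\delta$. ∎

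## Appendix C: The Lower Bounds

### C.1 From scripts to adversaries

It is easier to describe an opponent that sees $x_t$ before answering and chooses its utility gradually. We first remove both liberties.

Consider a single-state MDP and a finite family $u^\theta\in\mathcal U_\kappa$, $\theta\in\Theta$, with Stackelberg values $V(\theta)$. A *script* is a deterministic rule that, in round $t$, reads $x_t$, may permanently fix some coordinates of $\theta$, and names a response $j_t$. It fixes every coordinate by the end.

**Lemma 6.** *Suppose that on every input sequence a script satisfies:*

- **(S1)** *After each round $t$, for every $\theta$ consistent with the coordinates fixed so far, the regret under $u^\theta$ is at most $R/8$, and $\sum_{s\le t}l_{j_s}(x_s)\ge tV(\theta)-a$.*
- **(S2)** *For the final $\theta$, the total loss is at least $TV(\theta)+A-a$, where $A\ge0$.*

*If $R\ge C\sqrt{T\log T}$ for a large constant $C$, then every agent has*
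$$\mathrm{Reg}_T\ge A/|\Theta|-a-O(\sqrt{RT})$$
*against some $u^\theta$ and some strategic adversary. The same statement holds with swap regret throughout.*

*Proof.* Let $\tilde x_t$ be the mean of the agent's next play given the past plays and responses. It is determined by the agent's strategy and the history. We feed $\tilde x_t$ to the script, so that $j_t$ is chosen before $x_t$ is drawn. The expected losses at $x_t$ and at $\tilde x_t$ are then equal.

When the agent plays against the script in this way, some $\theta$ is the final parameter with probability at least $1/|\Theta|$. Fix this $\theta$. Our adversary follows the script until the script fixes a coordinate differently from $\theta$. From then on it best responds to $\tilde x_t$ under $u^\theta$.

Best responses add no regret and cost the agent at least $V(\theta)$. So the bounds in (S1) hold for $\theta$ on every path. The bound in (S2) holds with probability at least $1/|\Theta|$. The expected loss is therefore at least $TV(\theta)+A/|\Theta|-a$.

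Finally, add a guard. If the regret computed from the actual $x_t$ ever exceeds $R/2$, the adversary switches permanently to the algorithm of Blum and Mansour (2007), whose swap regret is $O(\sqrt{TL\log L})$. Its regret is then at most $R$ on every policy sequence.

Against the given agent, each sum $\sum_t\mathbf 1[j_t=i]\,(u^\theta_k-u^\theta_i)(x_t-\tilde x_t)$ is a martingale with bounded increments. By Azuma's inequality, with probability at least $1-1/T$, all of them stay below $3R/(8L)$. On that event the guard is never used, so it changes the expected loss by at most $1$. Lemma 2 completes the proof. ∎

### C.2 Proof of Theorem 2

**The games.** Let $X$ be the simplex on three actions, with centre $o$. Give each response $j$ a *rival* $j^+$:
$$1^+=2,\quad2^+=3,\quad3^+=1,\quad4^+=1,\quad j^+=j-1\ \ (j\ge5).$$
The $L$ unordered pairs $\{j,j^+\}$ are distinct. Fix $2/3\le a_4<\dots<a_L<1$. Let $\Theta=\{0,\delta,2\delta,3\delta\}^L$, where the small number $\delta$ is chosen below.

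In the following definitions $x_1,x_2,x_3$ are the coordinates of $x$. For $j\le3$, with indices modulo 3, put
$$h_j=(x_j-x_{j+1})-\theta_j(x_{j+1}-x_{j+2}),\qquad\sigma_j=1+\theta_{j-1}+\theta_{j-1}\theta_{j-2},\qquad l_j=1-x_{j+1}.$$
For $j\ge4$, put
$$h_j=\frac{x_1-1/3}{a_j+\frac{\theta_j}{2+\theta_j}-1/3}-1,\qquad\sigma_j=1,\qquad l_j=\frac{1+x_1-a_j}2.$$
Affine functions on the simplex are linear, so these define vectors. Define the utilities by
$$u^\theta_1=\tfrac12,\qquad u_j^\theta-u^\theta_{j^+}=\nu\sigma_jh_j,$$
where the constant $\nu>0$ keeps all entries in $[0,1]$. This is consistent, because
$$\sum_{j\le3}\sigma_jh_j=(1-\theta_1\theta_2\theta_3)\sum_{j\le3}(x_j-x_{j+1})=0.$$

At $\theta=0$, the best response is the index of the largest coordinate, except that the corner $x_1\ge a_4$ is cut into parallel strips for responses $4,\dots,L$. Only the pairs $\{j,j^+\}$ can tie for best, and three responses tie only at $o$. This profile is nondegenerate. Hence, for a suitable $\kappa$ and all small $\delta$, every $u^\theta$ lies in $\mathcal U_\kappa$.

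Put $\varphi(z)=(1+z)/(2+z)$. Its derivative on $[0,1]$ lies in $[1/9,1/4]$. We have
$$h_j(x)\ge0\ \Longrightarrow\ l_j(x)\ge\varphi(\theta_j).\tag{6}$$
For $j\le3$ this follows from $(2+\theta_j)x_{j+1}\le x_j+x_{j+1}+\theta_jx_{j+2}\le1$. For $j\ge4$ it is immediate. Equality is attained in $K_j$, so $V(\theta)=\varphi(\min_j\theta_j)\in[\frac12,\frac12+\delta]$.

**Contested points.** Let $r(x)=\|x-o\|_\infty$ and $\mathrm{gap}_i=\max_ku^0_k-u^0_i$. There is a constant $Q\ge1$ such that, for all distinct $i,i',i''$,
$$|u_i^\theta-u_i^0|\le Q\delta r/4,\qquad\mathrm{gap}_i+\mathrm{gap}_{i'}+\mathrm{gap}_{i''}\ge r/Q.\tag{7}$$
The first bound holds because $u^\theta$ is Lipschitz in $\theta$ and $u^\theta(o)$ does not depend on $\theta$. The second holds because its left side is piecewise linear, nonnegative, and vanishes at most at $o$.

Call $i$ *inferior* at $x$ if $\mathrm{gap}_i(x)\ge r(x)/(3Q)$. Among any three responses, one is inferior. Let $\mathcal B(x)$ be the set of responses that are optimal at $x$ for some $\theta\in\Theta$. Its members have gap at most $Q\delta r/2$, so they are not inferior when $x\ne o$. For small $\delta$, every point therefore falls into one of two classes.

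- *Uncontested:* $x=o$ or $|\mathcal B(x)|=1$. Some response is optimal for every $\theta$. By (6), its loss is at least $\varphi(3\delta)$.
- *Contested at $j$:* $x\neq o$ and $\mathcal B(x)=\{j,j^+\}$. No other pair can occur, by compactness. All other responses are inferior. The *truthful* answer is $j$ if $h_j(x)\ge0$ and $j^+$ otherwise, and it depends only on $\theta_j$.

At a point contested at $j$, there is a constant $c_0>0$ such that
$$l_j\ge\tfrac12,\qquad l_{j^+}\ge\tfrac12+c_0,\qquad l_j\ge\tfrac12+c_0\ \text{ if }r<\tfrac18.\tag{8}$$
The first inequality follows from (6). For the others, note that $x_{j+2}\le1/3+O(\delta)$ when $j\le3$, and that $x_1=a_j+O(\delta)$ when $j\ge4$.

**The script.** Put $\lambda=8Q^2\delta$, and choose $\delta$ so that
$$H:=\delta^2T=R/(2\lambda)^L.$$
Thus $\delta$ is a constant multiple of $(R/T)^{1/(L+2)}$, and $H\ge R$.

Let $Z$ be the sum of $r$ over the rounds so far, including the current one. Let $G_i$ be the same sum restricted to rounds in which $i$ is inferior. Any three of the $G_i$ add up to at least $Z$. Call $i$ *safe* if $\lambda Z\le R+G_i$.

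*Phase 1* continues while three conditions hold: $t\le T/2$, some coordinate is unfixed, and at least two responses have $G_i<H$. At uncontested points, and at points contested at a fixed coordinate, the script answers truthfully. At a point contested at an unfixed $j$:

1. if $j^+$ is safe, it answers $j$;
2. otherwise, if $j$ is safe, it answers $j^+$;
3. otherwise it fixes $\theta_j$ and answers truthfully.

The values in rule 3 are as follows. The first coordinate fixed gets $2\delta$. When the $(L-1)$-th is fixed, let $e$ be the only remaining index. If the first one fixed was $e^+$, the $(L-1)$-th gets $\delta$. In all other cases the value is $3\delta$.

So among the fixed coordinates there is a unique minimizer $j^*$, and $\theta_{j^*}\le2\delta$. Once $L-1$ coordinates are fixed, $j^*\notin\{e,e^+\}$.

When rule 3 fixes $\theta_j$, we have $Z>R/\lambda$ and $G_j,G_{j^+}<\lambda Z$. Every other response then has $G_i\ge Z/2$. The next pair to be fixed contains such a response, so $Z$ must first grow by a factor $1/(2\lambda)$. Consequently, if rule 3 fixes the last coordinate $e$, then
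$$G_i\ge R/(2\lambda)^L=H\quad\text{for all }i\notin\{e,e^+\}.\tag{9}$$

At the end of Phase 1, the script uses the first case that applies.

- **(a)** All coordinates are fixed. Then $G_{j^*}\ge H$ by (9).
- **(b)** $t>T/2$. It sets one unfixed coordinate to $0$ and the rest to $3\delta$.
- **(c)** Some unfixed $j$ has $G_j\ge H$. It sets $\theta_j=0$ and the other unfixed coordinates to $3\delta$. Now $j^*=j$.
- **(d)** Otherwise at most one response has $G_i<H$, and it must be the only unfixed one. Its coordinate is set to $3\delta$. Again $G_{j^*}\ge H$.

In *Phase 2* the script answers truthfully, with one exception. In cases (a), (c) and (d), it answers $(j^*)^+$ in the first $\lfloor H/\lambda\rfloor$ rounds contested at $j^*$.

**Regret in (S1).** Fix a consistent $\theta$ and a response $i$. The script always answers from $\mathcal B(x)$. By (7), a round in which $i$ is inferior lowers the regret against $i$ by at least $r/(3Q)-Q\delta r\ge r/(4Q)$. These rounds lower it by at least $G_i/(4Q)$ in total.

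The regret against $i$ rises only when $i$ belongs to the contested pair and is passed over untruthfully. It then rises by at most $Q\delta r$. In Phase 1 this happens only when $i$ is safe. Applying safety at the last such round bounds the total rise by $Q\delta Z\le(R+G_i)/(8Q)$. In Phase 2 it happens only for $i=j^*$, and the total rise is at most $Q\delta H/\lambda\le G_i/(8Q)$. So the regret never exceeds $R/8$.

**Loss in (S1).** Call a round *cheap* if rule 1 is used and $r\ge1/8$. Consider the last cheap round contested at $j$. At that time two responses have $G_i<H$.

If one of them lies outside $\{j,j^+\}$, then the sum of $r$ over the rounds contested at $j$ so far is less than $H$. Otherwise $j^+$ is one of them. Since it is safe, this sum is at most $Z\le(R+H)/\lambda$. In both cases the sum is at most $2H/\lambda\le\delta T/4$. So there are at most $2L\delta T$ cheap rounds altogether.

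By (8), a cheap round costs at least $V(\theta)-\delta$. Every other round is truthful or costs at least $1/2+c_0$, so it costs at least $V(\theta)$. Hence (S1) holds with $a=2L\delta^2T$.

**Verification of (S2).** In case (b), $V(\theta)=1/2$. By (6) and (8), every round of Phase 1 that is not cheap costs at least $\varphi(\delta)\ge1/2+\delta/9$. The total excess over $TV(\theta)$ is $\Omega(\delta T)$.

In the other cases, Phase 2 has at least $T/2-1$ rounds. The index $j^*$ is the unique minimizer of $\theta$, and $\theta_{j^*}\le2\delta$. Until the $\lfloor H/\lambda\rfloor$ exceptional answers are used up, $j^*$ is played only at uncontested points. So each such round costs at least $V(\theta)+\delta/9$. If the exceptional answers are used up, they alone contribute an excess of at least $(c_0-\delta)\lfloor H/\lambda\rfloor$. Since $H/\lambda=\delta T/(8Q^2)$, the excess in Phase 2 is $\Omega(\delta T)$ either way.

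So (S2) holds with $A=\Omega(\delta T)$. Lemma 6 gives
$$\mathrm{Reg}_T\ge\Omega(4^{-L}\delta T)-2L\delta^2T-O(\sqrt{RT}),$$
which is $\Omega(\delta T)$ when $R/T$ is small. ∎

### C.3 Proof of Theorem 3

Take $q=L-1\ge2$ actions and responses $0,\dots,q$. Let $\Theta=\{0,\delta,2\delta\}^q$, where $\delta^2T=R/(24\delta)^q$. Thus $\delta$ is a constant multiple of $(R/T)^{1/(L+1)}$. In terms of the coordinates of $x$, put
$$u_0^\theta=\tfrac12,\qquad u_j^\theta=\tfrac12+\tfrac12\big(x_j-\tfrac23-\theta_j\big),\qquad l_0=1,\qquad l_j=x_j.$$
For small $\delta$ these profiles lie in a fixed $\mathcal U_\kappa$, and $V(\theta)=2/3+\min_j\theta_j$.

Let $\bar\theta_j=\theta_j$ if this coordinate is fixed, and $\bar\theta_j=2\delta$ otherwise. The script answers $j$ if $x_j\ge2/3+\bar\theta_j$, and answers $0$ if there is no such $j$. Nonzero answers are optimal for every consistent $\theta$, and every round costs at least $V(\theta)$. So we can take $a=0$, and only swaps from $0$ can create regret.

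Let $N$ count the answers $0$, and let $G_j$ count those given when $x_j\le1/2$. Then $G_j+G_k\ge N$ for $j\ne k$. The regret of swapping $0$ to $j$ is at most $\delta N-G_j/12$.

The script fixes $\theta_j$ as soon as $\delta N\ge R/16+G_j/12$. The first coordinate fixed, $j^*$, gets $\delta$, and later ones get $2\delta$. At that moment the regret of swapping $0$ to $j$ is at most $R/8$, and it does not grow while $\bar\theta_j=\theta_j$. Also $G_j\le12\delta N$, so $G_k\ge N/2$ for all $k\ne j$. Hence $N\ge R/(24\delta)$ when the first coordinate is fixed, and $N$ grows by a factor of at least $1/(24\delta)$ before each subsequent one.

Suppose some coordinate is still unfixed at time $T/2$. The script sets it to $0$ and any others to $2\delta$. Every round so far has then cost at least $V(\theta)+\delta$.

Otherwise, when the last coordinate is fixed, $N\ge\delta^2T$ and $G_{j^*}\ge N/2$. The regret of swapping $0$ to $j^*$ is then at most $-\delta^2T/48$. The script uses $\bar\theta_{j^*}=2\delta$ until it has answered $0$ another $\lfloor\delta T/48\rfloor$ times, and is truthful afterwards. Each of these answers adds at most $\delta$ to that regret, so (S1) still holds. Each round of this period costs at least $V(\theta)+\delta$, and each answer $0$ costs at least $V(\theta)+1/4$.

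In all cases (S2) holds with $A=\Omega(\delta T)$, and Lemma 6 gives the result. ∎
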